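# Minimax testing of the logistic propensity score model under nonignorable missing data, and the exact cost of doing without it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonignorable missing data are often analyzed with an instrument, a generalized linear model for the respondents, and a logistic propensity score. For a bounded continuous instrument, we determine how well the logistic model can be tested and what is lost by discarding it. Let $d_n=\log n/\log\log n$ for normal and Poisson outcomes and $d_n=\log n$ for gamma outcomes. When the other covariates are discrete, the model can be tested against arbitrary missingness mechanisms at total variation distance $d_n^{1/4}/\sqrt n$, and this rate is optimal. We also find the optimal rate with continuous covariates. However, no test can validate the usual root-$n$ confidence interval for the outcome mean. Using a version of Tweedie's formula, we give an explicit estimator of the mean that needs no propensity model. It is asymptotically normal at the minimax rate $d_n/\sqrt n$, and for normal and Poisson outcomes it attains the exact local minimax constant.

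## 1 Introduction

Consider an outcome $Y$ that is recorded only when $R=1$, and covariates $X=(U,Z)$ that are always recorded. The variable $Z$ is an instrument: it predicts $Y$, but the propensity score $\pi(u,y)=\Pr(R=1\mid X=x,Y=y)$ does not involve it. The usual working model is

$$\pi(u,y)=\frac1{1+\exp\{\alpha+\beta^\top r(u)+\gamma y\}},\tag{1}$$

with $r$ known. It is often paired with a parametric model for $Y$ given $X$ and $R=1$, which can be checked on the complete cases. We ask which departures from (1) can be detected, and whether inference on $\psi=E(Y)$ needs (1) at all.

Identification through an instrument was studied by D'Haultfœuille (2010) and Wang et al. (2014). Methods based on a respondent model retain a parametric propensity score (Liu et al., 2022; Beppu et al., 2022). Semiparametric versions free the dependence on $u$ but keep the term $\gamma y$ (Kim and Yu, 2011; Shao and Wang, 2016; Lee et al., 2026). Tang et al. (2003) and Zhao and Shao (2015) leave $\pi$ unspecified, but they model the outcome in the whole population, including its unobserved part. Li et al. (2023) obtain nonparametric root-$n$ inference when a representer equation has a smooth solution. In our setting the root-$n$ rate turns out to be unattainable.

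The closest work is Cheng et al. (2026), who test (1) through the marginal propensity score $p(x)=\Pr(R=1\mid X=x)$. Their statistic estimates the single number $E[\{p(X)-p^*(X)\}\{1-2p^*(X)\}]$, where $p^*$ is the limiting logistic fit. They prove consistency when this number is nonzero, which leaves open both the other alternatives and the consequences for $\psi$. General optimal specification tests require smooth alternatives (Guerre and Lavergne, 2002; Breunig and Chen, 2024). If $U$ has $m$ continuous components and $p$ is treated as a generic function of smoothness $s$, the standard rate is $n^{-2s/(4s+m+1)}$.

We work with exponential family respondent models and obtain three results. First, the minimax separation rate for testing (1) is $(d_n/n^2)^{s/(4s+m)}$, with no condition on how $\pi$ depends on $y$. For $m=0$ this is $d_n^{1/4}/\sqrt n$, and no smoothness is needed. Second, mechanisms that no test can detect can move $\psi$ by an unbounded number of parametric standard errors. Third, $\psi$ can be estimated without (1) at the rate $d_n/\sqrt n$, with valid confidence intervals. For normal and Poisson outcomes, no estimator improves even the constant.

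Several ingredients are borrowed. The identity in Proposition 1 is the calculation behind Tweedie's formula (Robbins, 1956; Efron, 2011). Diakonikolas et al. (2015) introduced the use of dyadic partitions to test against differences with few sign changes. Logarithmic effective dimensions are familiar from the estimation of analytic functions (Ibragimov, 1998). Our weights are calibration weights (Deville and Särndal, 1992), and the testing lower bound uses the mixture method described by Ingster and Suslina (2003).

Section 2 gives the procedures and theorems, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Main results

### 2.1 Problem setup and parameter estimation

We observe $n$ independent copies of $(RY,R,X)$. The covariate $U$ ranges over finitely many disjoint copies of $[0,1]^m$, called strata, and $du$ is the uniform probability measure on their union. Thus $m=0$ means that $U$ is discrete. The instrument lies in $[0,1]$. The density $g$ of $X$ is fixed, unknown, positive and Lipschitz.

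**Assumption 1.** $\Pr(R=1\mid X,Y)=\pi(U,Y)$ for a measurable function $\pi$ with values in $(0,1]$.

**Assumption 2.** Given $X=x$ and $R=1$, the outcome has density $\exp[y\eta(x;\xi)-A\{\eta(x;\xi)\}]$ with respect to a nondegenerate measure $\lambda$, and $\partial_z\eta>0$. The parameter $\xi$ is finite-dimensional and unknown. Both $A$ and $\lambda$ may depend on $\xi$, through a variance or shape parameter.

Write $E_x$ for expectation under this density and $\mu(x)=E_xY$. Let $w=1/\pi-1$ be the odds of nonresponse. Bayes' formula gives

$$q(x):=1/p(x)=1+E_xw(u,Y).\tag{2}$$

Conversely, every $w\ge0$ for which (2) is finite defines a law satisfying both assumptions. We therefore identify a law $P$ with a pair $(\xi,w)$.

The null class $\mathcal P_0$ consists of the laws (1) with $\theta=(\alpha,\beta,\gamma,\xi)$ in a compact set $\Theta$. Their marginal propensity scores are

$$p_\theta=[1+\exp\{\alpha+\beta^\top r(u)+A(\eta+\gamma)-A(\eta)\}]^{-1}.$$

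We measure misspecification by

$$\operatorname{dist}(P)=\inf_{\alpha,\beta,\gamma}E|p(X)-p_{(\alpha,\beta,\gamma,\xi)}(X)|.$$

This is the total variation distance from the observed-data law to the null laws with the same $g$ and $\xi$. By uniqueness of Laplace transforms, it vanishes only when (1) holds almost everywhere.

Let $\|\cdot\|_{H^s}$ be the Hölder norm of order $s>0$, and fix $L>1$. We use two classes of laws.

- $\mathcal P(s,L)$ contains the laws with $\sup_z\|p(\cdot,z)\|_{H^s}\le L$ and response rate at least $1/L$ in each stratum. The first requirement is void when $m=0$.
- $\mathcal M(s,L)$ contains the laws with $\|p\|_{H^s}\le L$ and $\sup_xE_x\{\pi^{-2}(u,Y)\}\le L^2$. The second requirement is the usual moment condition on inverse probability weights.

We have $\mathcal M(s,L)\subset\mathcal P(s,L)$. Neither class requires $\pi$ to be continuous in $y$ or bounded away from zero. A law is *interior* if both inequalities defining $\mathcal M(s,L)$ are strict and $\sup p<1$.

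Set $d_n=\log n/\log\log n$ for the normal and Poisson families and $d_n=\log n$ for all others, and let

$$\rho_n=(d_n/n^2)^{s/(4s+m)}.$$

We use an estimator $\hat\theta$ that is root-$n$ consistent under the null, and whose component $\hat\xi$ remains so under alternatives. See Condition 2 in the Appendix.

### 2.2 Proposed test

For $1/h$ an integer, divide the strata into cubes of side $h$. Let $\mathcal B_h$ be the space of functions of $u$ that are polynomials on each cube, of degree at most $\lceil s\rceil$ in each coordinate.

Take $h=1/\lceil\rho_n^{-1/s}\rceil$. Let $\mathcal V_j$ be the tensor product of $\mathcal B_h$ with the step functions of $z$ on $2^j\lceil d_n\rceil$ equal intervals. Write $D_j$ for its dimension, and $\Pi_j$ for the orthogonal projection onto it in $L^2(dx)$ and for the kernel of this projection.

Compute $\hat\theta$ from half of the sample. On the other $N$ observations, set $e_i=R_i-p_{\hat\theta}(X_i)$ and

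$$S_j=\sum_{i\ne l}e_ie_l\Pi_j(X_i,X_l),\qquad V_j^2=N^2D_j+\sum_{i\ne l}\Pi_j^2(X_i,X_l).$$

At level $a$, reject (1) when

$$\max_{0\le j\le\log_2n}2^{-j/4}S_j/V_j>\sqrt{2/a}.\tag{3}$$

The test exploits the fact that $e^{A(\eta)}(q-1)$ is the Laplace transform of a nonnegative measure. Up to an error of order $1/n$, this allows $p-p_\theta$ only $O(d_n)$ sign changes in $z$, however irregular $\pi$ may be.

### 2.3 Proposed estimator of the mean

Define the rescaled respondent mean and its derivative in $\eta$:

$$t(x;\xi)=\frac{\mu(u,z)-\mu(u,0)}{\mu(u,1)-\mu(u,0)},\qquad \kappa(x;\xi)=\frac{A''\{\eta(x;\xi)\}}{\mu(u,1)-\mu(u,0)}.$$

The map $(u,z)\mapsto(u,t)$ is a smooth change of coordinates that fixes the faces $z=0$ and $z=1$. Write $q(x)=Q\{u,t(x;\xi)\}$. For a function $f(u,t)$, let $\mathcal T_\xi f=\mu f+\kappa\,\partial_tf$, evaluated at $t=t(x;\xi)$.

**Proposition 1.** *Under Assumptions 1 and 2 and Condition 1, every law in $\mathcal M(s,L)$ satisfies*

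$$E(Y\mid X=x)=\mu(x)-\frac{\partial_z\log p(x)}{\partial_z\eta(x)},\qquad \psi=E\{R\,\mathcal T_\xi Q(X)\}.\tag{4}$$

Thus the selection bias is determined by the slope of the observable response rate, and $\pi$ need not be recovered.

For normal and Poisson outcomes take $d=\lceil d_n\{1+(\log\log n)^{-1/2}\}\rceil$. Otherwise take $d=\lceil c_0\log n\rceil$, where $c_0$ is given in Lemma 4 and depends only on the respondent model. Now take $h=1/\lceil n^{1/(s+m)}\rceil$, and let $\mathcal S$ be the tensor product of $\mathcal B_h$ with the polynomials in $t$ of degree at most $d$.

Round $\hat\xi$ to a grid of mesh $n^{-1/2}$ and put $\hat T_i=t(X_i;\hat\xi)$. Let $\hat Q\in\mathcal S$ solve the linear equations

$$\sum_{i=1}^n\{R_i\hat Q(U_i,\hat T_i)-1\}f(U_i,\hat T_i)=0\qquad(f\in\mathcal S),\tag{5}$$

with $\hat Q=1$ if the system is singular. The estimator is

$$\hat\psi=\frac1n\sum_{i=1}^nR_i\,\mathcal T_{\hat\xi}\hat Q(X_i).$$

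Its variance is governed by

$$\tau^2(P)=\sum_{z\in\{0,1\}}\int\frac{(q-1)\,\kappa\,g}{\partial_z\eta}(u,z)\,du.\tag{6}$$

To estimate this quantity, let $\mathsf L_j$ be the Legendre polynomials and put

$$K_1(t)=\sum_{j=0}^d(2j+1)\mathsf L_j(2t-1),\qquad K_0(t)=K_1(1-t),$$

$$\phi_\xi(u,t)=\kappa(u,1;\xi)K_1(t)-\kappa(u,0;\xi)K_0(t).$$

Then set

$$\hat\tau^2=\frac1{nd^2}\sum_{i=1}^n\{1-R_i\hat Q(U_i,\hat T_i)\}^2\phi_{\hat\xi}^2(U_i,\hat T_i).$$

### 2.4 Asymptotic properties

Assumptions 1 and 2 and Conditions 1 and 2 are in force throughout this section. The first two theorems concern testing.

**Theorem 1.** *The test (3) has the following properties.*

*(i) [Size] $\limsup_n\sup_{P\in\mathcal P_0}P(\text{reject})\le a$.*

*(ii) [Uniform power] For every $a'>0$ there is $C_1$ such that*

$$\liminf_n\ \inf\{P(\text{reject}):P\in\mathcal P(s,L),\ \operatorname{dist}(P)\ge C_1\rho_n\}\ge1-a'.$$

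**Theorem 2.** *Let the family be normal, Poisson or gamma, and let $\mathcal P_0$ contain an interior law $P_0$ with $\gamma=0$. For every $a'>0$ there is $c>0$ such that every test of asymptotic level $a$ at $P_0$ satisfies*

$$\limsup_n\ \inf\{P(\text{reject}):P\in\mathcal M(s,L),\ \operatorname{dist}(P)\ge c\rho_n\}\le a+a'.$$

Any null law with $\gamma=0$ is interior once $L$ is large enough. So $\rho_n$ is the minimax separation rate over both classes, including its logarithmic factor. The next two theorems concern the mean.

**Theorem 3.** *Let $s>m$. Along any sequence $P_n\in\mathcal M(s,L)$ with $\tau(P_n)\to\tau$,*

$$\frac{\sqrt n}{d}\{\hat\psi-\psi(P_n)\}\longrightarrow\mathcal N(0,\tau^2)$$

*in distribution, and $\hat\tau\to\tau$ in probability.*

Since $\tau$ is bounded on $\mathcal M(s,L)$, a subsequence argument gives $\hat\psi-\psi=O_p(d_n/\sqrt n)$ uniformly. It also shows that $\hat\psi\pm z_{1-a/2}\hat\tau d/\sqrt n$, with $z_{1-a/2}$ the normal quantile, has coverage tending to $1-a$ uniformly over laws with $\tau$ bounded away from zero.

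**Theorem 4.** *Let the family be normal, Poisson or gamma, and let $P_0=(\xi,w_0)$ be an interior law. Let $\mathcal M_n$ be the set of laws $(\xi,w)\in\mathcal M(s,L)$ with $\sup_xE_x(w-w_0)^2\le1/\log n$.*

*(i) [Local minimax bound] For every estimator $\tilde\psi$ and every $v>0$,*

$$\liminf_n\sup_{P\in\mathcal M_n}P\Big\{\frac{\sqrt n}{d_n}|\tilde\psi-\psi(P)|>v\Big\}\ge\Pr\big\{|\mathcal N(0,c_*^2\tau^2(P_0))|>v\big\}.$$

*Here $c_*=1$ for the normal and Poisson families, and $c_*>0$ for the gamma family.*

*(ii) [Undetectable bias] Suppose also that $P_0\in\mathcal P_0$. For every positive sequence $\epsilon_n\to0$ there are laws $P_n\in\mathcal M_n$ such that $\psi(P_n)-\psi(P_0)\ge\epsilon_nd_n/\sqrt n$ for large $n$, while the total variation distance between the laws of the whole observed sample under $P_n$ and $P_0$ tends to zero.*

On $\mathcal M_n$ we have $\tau(P)\to\tau(P_0)$ uniformly. For normal and Poisson outcomes $d/d_n\to1$, so when $s>m$ the estimator $\hat\psi$ attains the bound in (i) with equality.

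Now apply (ii) with $\epsilon_n=d_n^{-1/2}$. Under $P_n$, every level-$a$ test accepts (1) with limiting probability at least $1-a$. Yet any interval whose endpoints are $\psi(P_0)+O_p(n^{-1/2})$ under $P_0$ covers $\psi(P_n)$ with probability tending to zero. This includes the Wald interval from the logistic model.

## 3 Examples

**Example 1 (normal outcome).** Let respondents follow $\mathcal N(\xi_0+\xi_1^\top u+\xi_2z,\sigma^2)$ with $\xi_2>0$. Then $t=z$ and $\kappa=\sigma^2/\xi_2$. Without a propensity model, the optimal asymptotic standard error for the mean is

$$\frac{\sigma^2}{\xi_2}\Big\{\sum_{z\in\{0,1\}}\int\frac{1-p(u,z)}{p(u,z)}\,g(u,z)\,du\Big\}^{1/2}\frac{\log n}{\sqrt n\,\log\log n}.$$

The mechanism enters only through the odds of nonresponse at the two ends of the instrument's range.

**Example 2 (count outcome).** Let respondents be Poisson with mean $\exp(\xi_0+\xi_1^\top u+\xi_2z)$. The optimal standard error is $\tau d_n/\sqrt n$, where

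$$\tau^2=\frac1{\xi_2(e^{\xi_2}-1)}\sum_{z\in\{0,1\}}e^{\xi_2z}\int\frac{1-p(u,z)}{p(u,z)}\,g(u,z)\,du.$$

**Example 3 (distribution function).** The conclusions for the mean do not extend to probabilities, as a standard deconvolution perturbation shows (Fan, 1991). In Example 1, let $w_0$ be logistic and take

$$w=w_0[1+\tfrac12\sin\{\omega_n(y-y_0)\}],\qquad\omega_n=2\sqrt{\log n}/\sigma.$$

By (2), $|q-q_0|\le(q_0-1)e^{-\sigma^2\omega_n^2/2}=O(n^{-2})$, so no test detects the change. Let $f^\circ$ be the normal density of the nonrespondents under $w_0$. Integration by parts shows that $\Pr(Y\le y_0)$ changes by

$$-\frac1{2\omega_n}E[\{1-p_0(X)\}f^\circ(y_0\mid X)]+O(\omega_n^{-2}),$$

which is of order $(\log n)^{-1/2}$. This also shows why separation is measured on the observed-data law and not on $\pi$.

## 4 Conclusion

With an instrument and an exponential family model for respondents, the logistic propensity model can be tested with no condition on how missingness depends on the outcome. Passing a test does not justify root-$n$ inference on the mean. Dropping the model gives valid inference, and the unavoidable price is a factor of order $d_n$ in the standard error.

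The results are asymptotic, and we have not studied finite-sample performance. They require a continuous instrument whose density is positive on a bounded range. The factor $d_n$ in Theorem 3 arises at the ends of that range, so other designs may have other rates. For binary outcomes $q$ is affine in $\mu$, and the logarithmic factors in our upper bounds are not claimed to be sharp. We have not determined the exact constant for gamma outcomes or the weakest smoothness condition in Theorem 3.

## Appendix A. Preparation and regularity conditions

### A.1 Preparation

Constants $c,C>0$ may depend on the model, $g$, $s$, $L$ and $a$, and on $P_0$ in the lower bounds. They never depend on $n$. We write $\|\cdot\|$ for the Lebesgue $L^2$ norm of a function, and $\tilde O$ for a bound that holds up to a power of $\log n$. We use the following classical facts on $[0,1]$; see Szegő (1975) and Trefethen (2013).

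**(P1)** A function that is analytic and bounded by $B$ in the Bernstein ellipse with parameter $\varrho>1$ has $j$th Chebyshev coefficient at most $2B\varrho^{-j}$. Boundedness in a fixed complex neighbourhood therefore gives $Ce^{-cj}$. An entire function bounded by $Ce^{C|t|^2}$ gives $(C/\sqrt j)^j$, on taking $\varrho=\sqrt j$.

**(P2)** A polynomial $f$ of degree at most $d$, where $d\ge1$, satisfies $\|f\|_\infty\le(d+1)\|f\|$ and $\|f'\|_\infty\le2d^2\|f\|_\infty$. On $[1/8,7/8]$ it satisfies $|f'|\le Cd\|f\|_\infty$. Its monomial coefficients are at most $C^d\|f\|_\infty$ in absolute value.

**(P3)** For such $f$, $\int K_1f=f(1)$. Also $\|K_1\|^2=K_1(1)=(d+1)^2$ and $|K_1(0)|=d+1$. The Christoffel–Darboux formula reads

$$(1-t)K_1(t)=\tfrac12(d+1)(\mathsf L_d-\mathsf L_{d+1})(2t-1),$$

so $\|(1-t)K_1\|=O(\sqrt d)$. By Cauchy–Schwarz, for Lipschitz $\omega$,

$$\int\omega K_1^2=\omega(1)d^2+O(d^{3/2}),\qquad\int|K_0K_1|=O(d^{3/2}),\qquad\int|K_1|=O(d^{3/4}).$$

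For the last bound, split the integral at $1-t=d^{-1/2}$. Symmetric statements hold for $K_0$.

**(P4)** The Hermite–Fejér polynomials $H_1,\dots,H_k$ at the Chebyshev nodes $t_1,\dots,t_k$ have degree below $2k$. They satisfy $H_l\ge0$, $\sum_lH_l=1$ and $H_l(t_l)=1$. Gauss–Chebyshev quadrature gives $\int H_l\le C/k$.

**(P5)** Let $\{u_l\}$ be the tensor Gauss–Legendre nodes of all cubes, and let $\{\ell_l\}$ be the corresponding Lagrange basis of $\mathcal B_h$. The $\ell_l$ are orthogonal, $\sum_l|\ell_l|\le C$, and $\int\ell_l^2\asymp\int|\ell_l|\asymp h^m$. The interpolant $\mathcal I_hf=\sum_lf(u_l)\ell_l$ satisfies $\|f-\mathcal I_hf\|_\infty\le Ch^s\|f\|_{H^s}$.

### A.2 Regularity conditions

**Condition 1.** $\Theta=\Theta_1\times\Xi$, where $\Theta_1$ and $\Xi$ are compact and convex. The functions $r$ and $\eta$ are infinitely differentiable on neighbourhoods of their domains. The function $A$ is finite and infinitely differentiable in $(\xi,\eta)$ on an open set containing all points $(\xi,\eta(x;\xi))$ and $(\xi,\eta(x;\xi)+\gamma)$.

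**Condition 2.** The estimator $\hat\theta$ takes values in $\Theta$. It satisfies $\hat\xi-\xi=O_p(n^{-1/2})$ uniformly on $\mathcal P(s,L)$, and $\hat\theta-\theta=O_p(n^{-1/2})$ uniformly on $\mathcal P_0$.

Both are ordinary parametric requirements. A natural choice is the complete-case maximum likelihood estimator of $\xi$, followed by a least squares fit of $p_\theta(X)$ to $R$. The lower bounds do not use Condition 2, and they hold even when $\xi$ and $g$ are known. By compactness, Condition 1 implies $\sup_xE_xe^{c|Y|}\le C$.

## Appendix B. Proof of Theorem 1

### B.1 Two lemmas

**Lemma 1.** *Let $P=(\xi,w)$ be any law, and let $\theta\in\Theta$ have the same $\xi$. For each $u$ there is a function $\varsigma:[0,1]\to\{-1,1\}$ with at most $Cd_n$ jumps such that*

$$|p-p_\theta|(u,z)\le\varsigma(z)(p-p_\theta)(u,z)+C/n\quad\text{for almost every }z.$$

*Proof.* On the range of $\eta(u,\cdot)$ define

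$$\Phi(\eta)=\int w(u,y)e^{\eta y}\lambda(dy),\qquad\Phi_\theta(\eta)=\exp\{\alpha+\beta^\top r(u)+A(\eta+\gamma)\}.$$

Then $p=(1+e^{-A}\Phi)^{-1}$, and likewise for $p_\theta$. The function $\Phi_\theta$ is analytic and bounded in a fixed complex neighbourhood of the range. In the normal case it is the exponential of a quadratic. By (P1) there is a polynomial $\Psi$ of degree below $2k$, with $k\le Cd_n$, such that $|\Phi_\theta-\Psi|\le1/n$.

In the interior of the range,

$$(\Phi-\Psi)^{(2k)}(\eta)=\int y^{2k}w(u,y)e^{\eta y}\lambda(dy).$$

This is either everywhere positive or identically zero. By Rolle's theorem, $\Phi-\Psi$ has at most $2k$ zeros there or vanishes identically.

In the Poisson case use the variable $\mu=e^\eta$ instead. Then $\Phi_\theta$ is a multiple of $\exp(e^\gamma\mu)$, so (P1) again gives $k\le Cd_n$. Also $\Phi=\sum_yw(u,y)\mu^y/y!$ has nonnegative coefficients, so the same zero count applies.

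Take $\varsigma=\operatorname{sign}(\Psi-\Phi)$, with $\operatorname{sign}(0)=1$. It has $O(d_n)$ jumps because $\eta$ is monotone in $z$. Wherever $\varsigma(p-p_\theta)<0$, the value $\Phi$ lies between $\Psi$ and $\Phi_\theta$, so $|p-p_\theta|\le C/n$. ∎

**Lemma 2.** *Let $P=(\xi,w)\in\mathcal P(s,L)$. Let $\theta=(\alpha,\beta,\gamma,\xi')\in\Theta$ and $\delta=p-p_\theta$. For large $n$,*

$$\operatorname{dist}(P)\le C\Big\{\sum_{0\le j\le\log_2n}2^{-j/2}\|\Pi_j(\delta g)\|+h^s+|\xi'-\xi|+n^{-1/2}\Big\}.$$

*Proof.* Let $\tilde\delta=p-p_{(\alpha,\beta,\gamma,\xi)}$, so that $\|\delta-\tilde\delta\|_\infty\le C|\xi'-\xi|$. Put

$$\Sigma=\sum_l\|\ell_l\|^2\int|\tilde\delta(u_l,z)|\,dz.$$

By (P5), $\operatorname{dist}(P)\le C(\Sigma+h^s)$.

Let $\varsigma_l$ be the sign function of Lemma 1 at $u_l$, and set $f(u,z)=\sum_l\ell_l(u)\varsigma_l(z)$. This function is bounded. On each cube, $g(u,z)$ is within $Ch$ of a function of $z$ alone. Orthogonality of the $\ell_l$ therefore gives

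$$\int f\,(\mathcal I_h\tilde\delta)\,g\,dx\ge(\inf g-Ch)\Sigma-C/n.$$

Hence $\Sigma\le C\{|\langle f,\delta g\rangle|+h^s+|\xi'-\xi|+1/n\}$.

On each cube $f$ has $O(d_n)$ jumps in $z$, and $f=\Pi_jf$ on every cell without a jump. The remaining cells have total measure $O(2^{-j})$, so $\|f-\Pi_jf\|\le C2^{-j/2}$. With $j_n=\lfloor\log_2n\rfloor$ and $\Pi_{-1}=0$,

$$\langle f,\delta g\rangle=\sum_{j=0}^{j_n}\langle(\Pi_j-\Pi_{j-1})f,\Pi_j(\delta g)\rangle+\langle f-\Pi_{j_n}f,\delta g\rangle.$$

Applying Cauchy–Schwarz to each term proves the lemma. ∎

### B.2 Proof of the theorem

We condition on $\hat\theta$ and write $\delta=p-p_{\hat\theta}$.

**Step 1. Moments.** Let $f,f'$ be bounded functions of one observation, with conditional means $\bar f,\bar f'$ given $X$. Put $W_j(f,f')=\sum_{i\ne l}f_if'_l\Pi_j(X_i,X_l)$. Its mean is $N(N-1)\langle\Pi_j(\bar fg),\Pi_j(\bar f'g)\rangle$. Since $\iint\Pi_j^2=D_j$, Hoeffding's decomposition gives

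$$\operatorname{Var}W_j\le CN^3\{\|f\|_\infty^2\|\Pi_j(\bar f'g)\|^2+\|f'\|_\infty^2\|\Pi_j(\bar fg)\|^2\}+CN^2D_j\|f\|_\infty^2\|f'\|_\infty^2.\tag{7}$$

We also have $EV_j^2\le CN^2D_j$, $D_j=2^jD_0$, and $D_0\asymp h^{-m}d_n\asymp n^2\rho_n^4\to\infty$.

**Step 2. Size.** Let $\varepsilon=R-p(X)$. Then $S_j=W_j(\varepsilon,\varepsilon)+W_j(e+\varepsilon,\delta)$.

Given the covariates, the first term has mean zero and variance at most $V_j^2/8$. By Chebyshev's inequality, the probability that it exceeds half of its threshold for some $j$ is at most $(a/4)\sum_j2^{-j/2}<a$.

By Condition 2, $\|\delta\|_\infty\le B/\sqrt N$ with probability arbitrarily close to one when $B$ is large. On this event, Step 1 bounds the second moment of the second term by $C_B(N^2+ND_j)$. The probability that it exceeds half of its threshold for some $j$ is at most $C_B\sum_j2^{-j/2}(D_0^{-1}+N^{-1})$, which tends to zero. This proves (i).

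**Step 3. Power.** We have $h^s\le\rho_n$ and $|\hat\xi-\xi|+n^{-1/2}=o_p(\rho_n)$. Suppose that $\operatorname{dist}(P)\ge C_1\rho_n$ with $C_1$ large. Since $\sum_j2^{-j/8}<\infty$, Lemma 2 shows that, with probability tending to one, some $j$ satisfies

$$M_j:=\|\Pi_j(\delta g)\|^2\ge cC_1^2\,2^{3j/4}\rho_n^2\ge c'C_1^2\,2^{j/4}\sqrt{D_j}/N.$$

This $j$ depends only on $P$ and the first half of the sample, and $ES_j=N(N-1)M_j$. Acceptance requires $S_j\le ES_j/2$ or $\sqrt{2/a}\,2^{j/4}V_j\ge ES_j/2$. By Step 1 and Chebyshev's inequality, this has probability at most

$$C\Big\{\frac1{NM_j}+\frac{2^{j/2}D_j}{(NM_j)^2}\Big\}\le\frac C{C_1^2}.$$

Taking $C_1$ large proves (ii). ∎

## Appendix C. Proof of Theorem 2

### C.1 A lemma

The next lemma shows that small polynomial changes in $q$ of degree up to $cd_n$ are produced by actual missingness mechanisms.

**Lemma 3.** *Let the family be normal, Poisson or gamma. Let $F(u,t)$ be a polynomial in $t$ of degree at most $d$, where $d\ge1$.*

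*(i) There are functions with $|\zeta(u,y)|\le\bar\zeta(y)$ and $E_x\zeta(u,Y)=F\{u,t(x)\}$ such that $E_x\bar\zeta^2\le C^dd!\,\|F\|_\infty^2$. For the gamma family the factor $d!$ can be omitted.*

*(ii) Given $\epsilon_0>0$, $B>0$ and an integer $k_0$, there is $c>0$ such that the following holds for large $n$ and $d\le cd_n$. There is a function $\zeta$ with*

$$\|\zeta\|_\infty\le n^{\epsilon_0}\|F\|_\infty,\qquad\|E_x\zeta(u,Y)-F\{u,t(x)\}\|_{C^{k_0}}\le n^{-B}\|F\|_{C^{k_0}}.$$

*Proof.* Each family has polynomials $b_j$ with $E_xb_j(Y)=\mu^j$, where $b_0=1$.

- *Normal.* Take $b_j(y)=E(y+\mathrm i\sigma W)^j$ with $W$ standard normal. Then $|b_j(y)|\le(|y|+\sigma\sqrt j)^j$ and $E_xb_j^2\le C^jj!$.
- *Poisson.* Take $b_j(y)=y(y-1)\cdots(y-j+1)$. Then $|b_j(y)|\le y^j$ on the support, and $E_xb_j^2=\sum_i\binom ji^2i!\,\mu^{2j-i}\le C^jj!$.
- *Gamma with shape $\nu$.* Take $b_j(y)=(\nu y)^j/\{\nu(\nu+1)\cdots(\nu+j-1)\}$. Then $b_j(y)\le(Cy)^j/j!$ and $E_xb_j^2\le C^j$.

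Since $t$ is affine in $\mu$ with smooth coefficients, (P2) gives $F=\sum_{j\le d}a_j(u)\mu^j$, where $\|a_j\|_\infty\le C^d\|F\|_\infty$ and $\|a_j\|_{C^{k_0}}\le C^d\|F\|_{C^{k_0}}$. Part (i) follows with $\zeta=\sum_ja_jb_j$ and $\bar\zeta=\sum_j\|a_j\|_\infty|b_j|$.

For (ii), multiply this $\zeta$ by $1(|y|\le B'\log n)$. The $x$-derivatives of order at most $k_0$ of $E_x\{b_j1(|Y|>B'\log n)\}$ are bounded by

$$CE_x\{|b_j|(1+|Y|)^{k_0}1(|Y|>B'\log n)\}\le C(E_xb_j^2)^{1/2}n^{-c'B'}.$$

For $j\le d\le d_n$, both $C^d$ and $E_xb_j^2$ are at most a fixed power of $n$. A large $B'$ therefore gives the second inequality.

On $|y|\le B'\log n$, and for $j\le cd_n$, we have $|b_j|\le n^{c+o(1)}$ in the normal and Poisson cases. In the gamma case we have $|b_j|\le(eCB'/c)^{c\log n}$. Also $C^d\le n^{c\log C}$. These exponents of $n$ tend to zero with $c$, which gives the first inequality. ∎

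### C.2 Proof of the theorem

Since $\gamma=0$, the functions $p_0$, $q_0$ and $w_0$ are smooth and positive and depend on $u$ only. Take $h$ as in Section 2.2.

**Step 1. Construction of the alternatives.** Let $k=\lfloor c_1d_n\rfloor$, with $c_1$ chosen below. Group the Chebyshev nodes in $[1/4,3/4]$ into disjoint adjacent pairs $(t_l,t_{l+1})$.

For each cube $I$, take a smooth bump $0\le\chi_I\le1$ supported in $I$. It equals one on the concentric cube of half the side, and its derivatives of order $i$ are $O(h^{-i})$. When $m=0$, take the indicator of the stratum. For each cube and pair, set

$$f_\iota=\chi_I(u)\{H_l(t)-H_{l+1}(t)\},\qquad\iota=(I,l).$$

There are $J\asymp h^{-m}d_n\asymp n^2\rho_n^4$ such functions. By (P4), $\sum_\iota|f_\iota|\le1$ and $\int|f_\iota|\le C/J$. For $\varsigma\in\{-1,1\}^J$ and small $\epsilon>0$, put

$$F_\varsigma=\epsilon\rho_n\sum_\iota\varsigma_\iota f_\iota,\qquad\tilde F_\varsigma=q_0\sum_{i=1}^{i_0}(-F_\varsigma)^i,$$

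where $i_0$ is fixed with $\rho_n^{i_0}\le n^{-2}$.

Choose $\epsilon_0>0$ with $n^{\epsilon_0}\rho_n\to0$. The degree of $\tilde F_\varsigma$ in $t$ is at most $2ki_0$, so Lemma 3(ii) applies when $c_1$ is small. It gives $\zeta_\varsigma$ with $\|\zeta_\varsigma\|_\infty\to0$ uniformly in $\varsigma$. Thus $w_\varsigma=w_0+\zeta_\varsigma$ is positive and defines a law $P_\varsigma$. For this law $q_\varsigma=q_0+\tilde F_\varsigma+O(n^{-2})$ in the $C^{\lceil s\rceil}$ norm. Summing the geometric series gives

$$p_\varsigma=p_0(1+F_\varsigma)+O(n^{-2})\tag{8}$$

uniformly.

By (P2) and $k^2\le1/h$, the derivatives of $\tilde F_\varsigma$ of order $i\le\lceil s\rceil$ are $O(\epsilon h^{s-i})$. Hence $\|q_\varsigma-q_0\|_{H^s}\le C\epsilon$ for large $n$. Since $P_0$ is interior, $P_\varsigma\in\mathcal M(s,L)$ when $\epsilon$ is small.

**Step 2. Separation from the null.** Convexity of $A$ makes every $p_\theta$ monotone in $z$. So $p_\theta-p_0$ changes sign at most once in $z$.

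Fix $u$ with $\chi_I(u)=1$. By (P2) and (P4), each pair of nodes carries two intervals of length $c/k$, with $F_\varsigma\ge\epsilon\rho_n/2$ on one and $F_\varsigma\le-\epsilon\rho_n/2$ on the other. For small $c$ all these intervals are disjoint. For every pair except at most one, $p_\theta-p_0$ has the same weak sign on both intervals. By (8), $|p_\varsigma-p_\theta|\ge c\epsilon\rho_n$ on at least one of the two. Summing over pairs and integrating over $u$ gives $\operatorname{dist}(P_\varsigma)\ge c\epsilon\rho_n$.

**Step 3. Indistinguishability.** Let $\bar P_\varsigma$ be the observed-data law obtained by dropping the remainder in (8). Its $n$-fold product is within $O(1/n)$ of that of $P_\varsigma$ in total variation.

Let $\Gamma_{\iota\iota'}=E\{f_\iota f_{\iota'}p_0/(1-p_0)\}$. The absolute row sums of $\Gamma$ are at most $C/J$, so $|\Gamma\varsigma|^2\le C/J$. The likelihood ratio of $2^{-J}\sum_\varsigma\bar P_\varsigma^n$ with respect to $P_0^n$ has second moment

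$$E_{\varsigma,\varsigma'}(1+\epsilon^2\rho_n^2\varsigma^\top\Gamma\varsigma')^n\le E_\varsigma\exp(n^2\epsilon^4\rho_n^4|\Gamma\varsigma|^2/2)\le\exp(C\epsilon^4),$$

where $\varsigma,\varsigma'$ are independent uniform sign vectors. For small $\epsilon$, the mixture is within $a'$ of $P_0^n$ in total variation. The average power over the $P_\varsigma$ is then at most $a+a'+o(1)$. ∎

## Appendix D. Proofs of Proposition 1 and Theorem 3

### D.1 Proof of Proposition 1 and a lemma

Fix $u$ and regard $q$ as a function of $\eta$. Then

$$q(\eta+v)=E_x(\pi^{-1}e^{vY})/E_x(e^{vY}).\tag{9}$$

For complex $v$ in a disc whose radius depends only on the respondent model, the denominator has modulus at least $1/2$. The numerator is analytic and at most $CL$ by Cauchy–Schwarz. Differentiating at $v=0$ gives $\partial_\eta q=E_x(Y/\pi)-\mu q$. Since $E(Y\mid X=x)=pE_x(Y/\pi)$ and $\partial t/\partial\eta=\kappa$, both identities in (4) follow. ∎

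**Lemma 4.** *Uniformly on $\mathcal M(s,L)$, the function $Q$ and its first two $t$-derivatives are bounded. If $s>m$ and $c_0$ is large enough, there is $Q_n\in\mathcal S$ with*

$$\|Q-Q_n\|_\infty+\|\partial_t(Q-Q_n)\|_\infty=o(n^{-1/2}).$$

*Proof.* The variable $t$ is a bounded analytic function of $\eta$ on the discs above, and its derivative is bounded away from zero at their centres. By (9) and the inverse function theorem, $Q(u,\cdot)$ is analytic and bounded in a fixed complex neighbourhood of $[0,1]$. This bounds its derivatives. By (P1), its Chebyshev coefficients are $O(e^{-cj})$, where $c$ depends only on the respondent model. Take $c_0=1/c$.

For normal and Poisson outcomes, write $f_\mu$ for the respondent density and let $\mu'$ be complex. Direct calculation gives

$$E_\mu|f_{\mu'}/f_\mu|^2=\exp\{|\mu'-\mu|^2/\operatorname{Var}_\mu(Y)\}.$$

By Cauchy–Schwarz, $Q(u,\cdot)$ is entire and bounded by $Ce^{C|t|^2}$. Its coefficients are thus at most $(C/\sqrt j)^j$. For our choice of $d$ and large $n$,

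$$(C/\sqrt d)^d\le n^{-1/2}\exp\{-\log n/(4\sqrt{\log\log n})\}.$$

Let $\mathcal C_d$ denote Chebyshev truncation at degree $d$. In all cases, $Q-\mathcal C_dQ$ and its $t$-derivative are $o(n^{-1/2})$. Put $Q_n=\mathcal C_d\mathcal I_hQ$. By (P2) and (P5), $\mathcal C_d(Q-\mathcal I_hQ)$ and its $t$-derivative are $O(d^3h^s)$. This is $o(n^{-1/2})$ because $s>m$. ∎

### D.2 Proof of Theorem 3

With probability arbitrarily close to one, the rounded $\hat\xi$ is one of a bounded number of grid points within $O(n^{-1/2})$ of $\xi$. By Le Cam's discretization argument, it suffices to replace $\hat\xi$ by a deterministic $\xi_n=\xi+O(n^{-1/2})$ and to obtain expansions whose leading terms do not involve $\xi_n$.

Write $T=t(X;\xi)$ and $T'=t(X;\xi_n)$, and let $\mathbb P_n$ denote the sample average. The density of $(U,T)$ is $\tilde g=g/(\kappa\,\partial_z\eta)$. The function $\omega=\tilde g/Q$ is bounded above and away from zero, and it is Lipschitz in $t$.

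**Step 1. The representer.** On $\mathcal S$ define

$$G(f,f')=\iint\omega ff'\,du\,dt,\qquad\Lambda(f)=\iint\omega(\mu f+\kappa\,\partial_tf)\,du\,dt.$$

Let $\phi\in\mathcal S$ solve $G(\phi,\cdot)=\Lambda$. Integration by parts and (P3) give, respectively,

$$\Lambda(f)=\int[\omega\kappa f]_{t=0}^{t=1}du+O(\|f\|),\qquad G(\phi_\xi,f)=\int[\omega\kappa f]_{t=0}^{t=1}du+O(\sqrt d\,\|f\|).$$

Freezing $\kappa(u,0)$ and $\kappa(u,1)$ on each cube gives an element $\bar\phi\in\mathcal S$ within $O(hd)=o(1)$ of $\phi_\xi$. Taking $f=\phi-\bar\phi$ above and using (P3) yields

$$\|\phi-\phi_\xi\|=O(\sqrt d),\qquad\|\phi\|=O(d),\qquad\iint|\phi|=o(d).\tag{10}$$

**Step 2. Linearization.** Define

$$\hat G(f,f')=\mathbb P_n\{R\,(ff')(U,T')\},\qquad\hat\Lambda(f)=\mathbb P_n(R\,\mathcal T_{\xi_n}f),$$

$$\hat\Gamma(f)=\mathbb P_n[\{1-RQ_n(U,T')\}f(U,T')].$$

Let $\epsilon_n=(nh^m)^{-1/2}$, so that $\epsilon_n^2\asymp n^{-s/(s+m)}$. By (P2), evaluation of $f\in\mathcal S$ or of $\partial_tf$ at a point is a linear form of norm $\tilde O(h^{-m/2})$. A second moment bound shows that $\hat\Lambda$ and $\hat\Gamma$ are within $\tilde O_p(\epsilon_n)$ of their means in norm. The matrix Bernstein inequality (Tropp, 2012) gives the same bound for $\hat G$ in operator norm.

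By (P2), applied for each $u$, replacing $\xi_n$ by $\xi$ changes the means of $\hat G$ and $\hat\Lambda$ by $\tilde O(n^{-1/2})$. By Lemma 4, $r_n=q(X)-Q_n(U,T')$ is uniformly $O(n^{-1/2})$, so $\|E\hat\Gamma\|=O(n^{-1/2})$. Hence

$$\|\hat G-G\|+\|\hat\Lambda-\Lambda\|+\|\hat\Gamma\|=\tilde O_p(\epsilon_n).$$

In particular $\hat G$ is invertible with probability tending to one. The solution of $\hat G(\hat\phi,\cdot)=\hat\Lambda$ satisfies $\|\hat\phi-\phi\|=\tilde O_p(\epsilon_n)$. Equation (5) says that $\hat G(\hat Q-Q_n,\cdot)=\hat\Gamma$. Therefore

$$\hat\psi=\hat\Lambda(Q_n)+\hat\Gamma(\hat\phi)=\hat\Lambda(Q_n)+\hat\Gamma(\phi)+\tilde O_p(\epsilon_n^2).$$

The remainder is $o_p(n^{-1/2})$ because $s>m$.

**Step 3. The limit.** By Lemma 4 and (4),

$$\hat\Lambda(Q_n)=\mathbb P_n(R\,\mathcal T_\xi Q)+O(n^{-1/2})=\psi+O_p(n^{-1/2}).$$

Next,

$$\hat\Gamma(\phi)=\mathbb P_n\{(1-Rq)\phi(U,T')\}+\mathbb P_n\{Rr_n\phi(U,T')\}.$$

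The second term is $o_p(d/\sqrt n)$ by the last bound in (10). In the first term, $E(1-Rq\mid X)=0$. By (10) and (P2), $\phi(U,T')-\phi_\xi(U,T)$ has second moment $O(d)$. Thus

$$\frac{\sqrt n}d(\hat\psi-\psi)=\frac1{d\sqrt n}\sum_{i=1}^n\{1-R_iq(X_i)\}\phi_\xi(U_i,T_i)+o_p(1).$$

The normalized summands are centred and bounded by $Cd/\sqrt n$. Since $E\{(1-Rq)^2\mid X\}=q-1$, (P3) shows that the variance of their sum is

$$d^{-2}\iint(Q-1)\tilde g\,\phi_\xi^2=\sum_{t\in\{0,1\}}\int\{(Q-1)\tilde g\kappa^2\}(u,t)\,du+o(1)=\tau^2(P_n)+o(1).$$

The Lindeberg theorem gives the stated limit.

Finally, $\|\hat Q-Q_n\|_\infty=\tilde O_p(h^{-m/2}\epsilon_n)=o_p(1)$, and $\phi_{\xi_n}(U,T')-\phi_\xi(U,T)\to0$ uniformly. Hence $\hat\tau^2=d^{-2}\mathbb P_n\{(1-Rq)^2\phi_\xi^2\}+o_p(1)$. This average has mean $\tau^2(P_n)+o(1)$ and variance $O(d^4/n)$. ∎

## Appendix E. Proof of Theorem 4

By (4), $\psi=E(\mu+\kappa\,\partial_t\log Q)$. For two laws in $\mathcal M(s,L)$ with the same $\xi$, integration by parts gives

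$$\psi(P)-\psi(P')=\int\big[\tilde g\kappa\log(Q/Q')\big]_{t=0}^{t=1}du+O(\|\log(Q/Q')\|).\tag{11}$$

Throughout this proof, $K_0$ and $K_1$ have degree $d=\lfloor cd_n\rfloor$.

**Step 1. A least favourable family.** Take any $c\in(0,1)$ for normal and Poisson outcomes, and a small $c$ for gamma outcomes. The factor $C^dd!$ or $C^d$ in Lemma 3(i) is then at most $n^{c'}$ for some $c'<1$. Put

$$F=\frac{a_1(u)K_1(t)-a_0(u)K_0(t)}{d\sqrt n},\qquad a_j(u)=\{q_0(q_0-1)\kappa\}(u,j).$$

Lemma 3(i) gives $\zeta$ and $\bar\zeta$ with $\sup_xE_x\bar\zeta^2=\tilde O(n^{c'-1})$. For fixed real $b$, let $P_{n,b}$ have odds

$$w_b=w_0+\bar\zeta\log n+b\zeta.$$

These odds are nonnegative once $\log n\ge|b|$. By (2), $q_b=\bar q+bF$, where $\bar q=q_0+(\log n)E_x\bar\zeta$.

By Cauchy–Schwarz, each $x$-derivative of $E_x\bar\zeta$ is at most $C(E_x\bar\zeta^2)^{1/2}$. By (P2), $\|F\|_{H^s}=\tilde O(n^{-1/2})$. So $q_b\to q_0$ in $H^s$, and $\sup_xE_x(w_b-w_0)^2=\tilde O(n^{c'-1})$. Since $P_0$ is interior, $P_{n,b}\in\mathcal M_n$ for large $n$.

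**Step 2. Proof of (i).** The observed-data laws of the $P_{n,b}$ differ only in the Bernoulli law of $R$ given $X$. Its parameter stays away from 0 and 1, and

$$p_b=1/\bar q-bF/\bar q^2+O(F^2),\qquad\|F\|_\infty=O(d/\sqrt n).$$

Write $\tau_0=\tau(P_0)$. By (P3), the information about $b$ in the sample is

$$nE\Big\{\frac{F^2}{\bar q^2(\bar q-1)}\Big\}\longrightarrow\sum_{t\in\{0,1\}}\int\{\tilde g(q_0-1)\kappa^2\}(u,t)\,du=\tau_0^2.$$

A Taylor expansion and the Lindeberg theorem show that the log-likelihood ratio of $P_{n,b}$ to $P_{n,0}$ is $b\Delta_n-b^2\tau_0^2/2+o_p(1)$, where $\Delta_n\to\mathcal N(0,\tau_0^2)$ in distribution under $P_{n,0}$.

Since $\|F\|=O(n^{-1/2})$, equation (11) and the endpoint values in (P3) give

$$\frac{\sqrt n}d\{\psi(P_{n,b})-\psi(P_{n,0})\}\longrightarrow b\tau_0^2.$$

The limit problem is thus to estimate $b\tau_0^2$ from one observation of $\mathcal N(b,\tau_0^{-2})$. By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), the limiting maximal risk of $\sqrt n(\tilde\psi-\psi)/d$ under a symmetric bowl-shaped loss is at least the expected loss of $\mathcal N(0,\tau_0^2)$. An indicator loss proves (i) with $c_*=c$. For normal and Poisson outcomes, let $c\uparrow1$.

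**Step 3. Proof of (ii).** Under a logistic $P_0$, the nonrespondents follow the same exponential family with natural parameter $\eta+\gamma$. Let $t^\circ(x)$ be their rescaled mean. It also increases smoothly from 0 at $z=0$ to 1 at $z=1$.

Apply Lemma 3(ii) to that family with $F=K_1/(d\sqrt n)$, $\epsilon_0=1/4$ and $c$ small. This gives $\zeta$ with $\|\zeta\|_\infty=\tilde O(n^{-1/4})$. Let $P_n$ have odds $w_0(1+\sqrt{\epsilon_n}\,\zeta)$. Then

$$q=q_0+\sqrt{\epsilon_n}\,(q_0-1)\{F(t^\circ)+O(n^{-2})\},$$

where the remainder is bounded in $C^{\lceil s\rceil}$. Hence $P_n\in\mathcal M_n$ for large $n$.

The $\chi^2$ divergence from $P_0$ for one observation is $O(\epsilon_n\|F\|^2)=O(\epsilon_n/n)$. The total variation distance between the sample laws therefore tends to zero. In (11), the face $t=1$ contributes at least $c'\sqrt{\epsilon_n}\,d/\sqrt n$, and all other terms are $O(\sqrt{\epsilon_n/n})$. Thus $\psi(P_n)-\psi(P_0)\ge\epsilon_nd_n/\sqrt n$ for large $n$. ∎
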